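# The least inflation of conservative variance estimators for debiased regression adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance estimators in completely randomized experiments are conservative. With a fixed number of covariates, their excess vanishes when the individual treatment effects are linear in the covariates. When the dimension $p$ is proportional to the sample size $n$, the variance estimator of Lu, Yang and Wang carries an extra term, weighted by the leverage scores, that survives under linear effects. We ask whether any conservative estimator can avoid this term. For arbitrary covariates, we show that the least excess over all estimators is the limiting value of a semidefinite program. For independent covariate entries that are attracted to the normal law or are symmetric with tail index $\nu<2$, the term can be avoided in the first case and never in the second. As $p/n$ becomes small, the unavoidable excess stays bounded away from zero for $\nu<1$, is asymptotic to $1/\{3\log(n/p)\}$ for Cauchy covariates, and is $(p/n)^{(\nu-1)/(2-\nu)+o(1)}$ for $1<\nu<2$. One estimator attains all these rates. We also find the limiting law of the leverage scores.

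## 1. Introduction

Neyman (1923) noticed that the randomization variance of a treatment effect estimator involves products of outcomes that are never observed together. Inference therefore relies on an estimable upper bound. We call the gap between this bound and the true variance the *inflation*.

Covariates can reduce the inflation. When $p$ is fixed or grows slowly, only the effect variation that the covariates fail to explain linearly remains in it (Lin, 2013; Ding, Feller and Miratrix, 2019; Lei and Ding, 2021). Lu, Yang and Wang (2023), henceforth LYW, developed a debiased estimator that stays asymptotically normal when $p\asymp n$. Their variance estimator has an additional inflation, a leverage-weighted variance of the individual effects, which they regard as inestimable. Their justification of near-equal leverage scores needs more than four moments, while their simulations use $t_3$ and Cauchy covariates.

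In this paper, we ask whether the additional inflation belongs to that estimator or to the problem. The answer separates the two simulation designs. With $t_3$ covariates it can be removed entirely. With Cauchy covariates no conservative procedure can remove it, even when the outcomes are Gaussian.

We use the following notation. For $a\in\mathbb R^n$, let $\tilde a$ be its centered version, $S^2_{A,a}:=\tilde a^\top A\tilde a/(n-1)$ and $S_a^2:=S^2_{I,a}$. The diagonal part of $A$ is $\operatorname{diag}\{A\}$, and $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The set of $n\times n$ correlation matrices is $\mathcal E_n$.

### 1.1. Framework, related work and summary of contributions

Of $n$ units, $n_1$ are chosen uniformly at random for treatment and the other $n_0$ are controls. Let $Z_i$ be the treatment indicator and $r_z:=n_z/n$. Unit $i$ has fixed covariates $X_i\in\mathbb R^p$, potential outcomes $Y_i(1),Y_i(0)$, effect $\tau_i:=Y_i(1)-Y_i(0)$ and observed outcome $Y_i:=Y_i(Z_i)$.

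Let $H$ be the hat matrix of the centered covariates, of rank $p$. Put $e(z):=(I-H)\tilde Y(z)$ and $\tau_e:=(I-H)\tilde\tau$. The effects are *linear* if $\tau_e=0$.

The asymptotic variance of the debiased estimator $\hat\tau_{\rm db}$ of LYW is $\sigma^2_{\rm hd}:=\sigma^2_{{\rm hd},l}+\sigma^2_{{\rm hd},q}$, where
$$\sigma^2_{{\rm hd},l}:=r_1r_0\,S^2_{B,\,Y(1)/r_1+Y(0)/r_0},\qquad \sigma^2_{{\rm hd},q}:=(r_1r_0)^2S^2_{Q,\,Y(1)/r_1^2-Y(0)/r_0^2}.$$
Here $B:=M^\top M$ with $M:=(I-\mathbf 1\mathbf 1^\top/n)(I+\operatorname{diag}\{H\})-H$. The matrix $Q$ has $Q_{ij}:=H_{ij}^2$ for $i\ne j$ and $Q_{ii}:=H_{ii}-H_{ii}^2$.

**Assumption 1.** $r_1$ has a limit in $(0,1)$, and $p/n\to\alpha\in(0,1)$.

**Assumption 2.** For $z=0,1$, $\ \lim_{x\to\infty}\limsup_n n^{-1}\sum_i\tilde Y_i(z)^2\,1\{|\tilde Y_i(z)|>x\}=0$.

**Assumption 3.** $\max_{i,z}|e_i(z)|=o(\sqrt n)$ and $\liminf_n\sigma^2_{{\rm hd},l}>0$.

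A sequence of populations satisfying these assumptions is *regular*. Random populations are *regular in probability* if, for every $\delta>0$, they eventually lie with probability at least $1-\delta$ in sets $\mathcal P_n$ from which every sequence is regular.

For regular sequences, Theorems 2 and 3 and Corollary 2 of LYW show that $\sqrt n(\hat\tau_{\rm db}-\bar\tau)/\sigma_{\rm hd}$ is asymptotically standard normal. They also provide two statistics with
$$\hat\sigma'^2_{\rm hd}=\sigma^2_{\rm hd}+S^2_\tau+o_{\mathbb P}(1),\tag{1}$$
$$\hat\sigma^2_{\rm hd}=\sigma^2_{\rm hd}+S^2_{\tau_e}+S^2_{\operatorname{diag}\{H\},\tau}+o_{\mathbb P}(1).\tag{2}$$
Our question concerns the term $S^2_{\operatorname{diag}\{H\},\tau}$.

**Definition 1.** A statistic $\hat\sigma^2$ of the covariates, assignments and observed outcomes is *conservative* if $\hat\sigma^2\ge\sigma^2_{\rm hd}-o_{\mathbb P}(1)$ along every regular sequence. Its inflation is $\hat\sigma^2-\sigma^2_{\rm hd}$.

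The closest earlier work studies quadratic variance bounds. Mukerjee, Dasgupta and Rubin (2018) index such bounds by positive semidefinite matrices with a prescribed diagonal. Harshaw, Middleton and Sävje (2021) choose among them by convex programming and characterize admissibility within that class. The estimators in Section 2 are of this type. Aronow, Green and Lee (2014) and Mikhaeil and Green (2024) instead sharpen variance bounds through marginal distributions.

Our semidefinite program is a norm-constrained form of the dual of minimum trace factor analysis. Saunderson, Chandrasekaran, Parrilo and Willsky (2012) connected that problem to ellipsoid fitting. They showed that a subspace is annihilated by a correlation matrix if all its leverage scores are below $1/2$. The recent sharp thresholds for random ellipsoid fitting (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026) correspond to $n-p\asymp\sqrt n$, a different regime from ours.

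Our first contribution is a matching lower bound over *all* conservative estimators, for arbitrary covariates. Our second is to evaluate it for independent covariate entries. The table gives the inflation under linear effects with $S^2_\tau\approx1$. The $o(1)$ terms refer to $\alpha\to0$.

| Covariate entries | Inflation of $\hat\sigma^2_{\rm hd}$ | Least possible inflation |
|---|---|---|
| attracted to the normal law, e.g. $t_3$ | $\alpha$ | $0$ |
| tail index $1<\nu<2$ | above $1-\nu/2$ | $\alpha^{(\nu-1)/(2-\nu)+o(1)}$ |
| $\nu=1$, e.g. Cauchy | above $1/2$ | $(1+o(1))/\{3\log(1/\alpha)\}$ |
| $\nu<1$ | above $1-\nu/2$ | bounded away from $0$ |

Section 2 constructs the estimators and Section 3 establishes their optimality. Section 4 treats light- and heavy-tailed covariates, and Section 5 concludes. All proofs are in the Supplement.

## 2. Variance estimators indexed by correlation matrices

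The products $\tau_i\tau_j$ with $i\neq j$ are estimable, although $\tau_i^2$ is not. Let $\bar Y_z$ be the observed mean in arm $z$, and set
$$\hat\delta_i:=Z_i(Y_i-\bar Y_1)/r_1-(1-Z_i)(Y_i-\bar Y_0)/r_0 .$$
For $C\in\mathcal E_n$ depending only on the covariates, define
$$\hat\sigma^2_C:=\hat\sigma'^2_{\rm hd}+\frac1{n-1}\sum_{i\ne j}C_{ij}\hat\delta_i\hat\delta_j .$$

**Proposition 1.** *If $\|C\|_2=o(n)$, then along every regular sequence*
$$\hat\sigma^2_C=\sigma^2_{\rm hd}+S^2_{C,\tau}+o_{\mathbb P}(1+S^2_{C,\tau}).$$
*In particular, $\hat\sigma_C^2$ is conservative.*

The choices $C=I$ and $C=I-H+\operatorname{diag}\{H\}$ recover (1) and (2). For nearly equal leverage scores there is a better choice, a truncated version of the rescaling in Fogarty (2018). Let $\rho_i^2:=\max\{1-H_{ii},\,1-p/n\}$. Define $C^\circ_{ii}:=1$ and $C^\circ_{ij}:=-H_{ij}/(\rho_i\rho_j)$ for $i\ne j$.

**Corollary 1.** *The estimator $\hat\sigma^2_{C^\circ}$ is conservative. Along regular sequences with $n^{-1}\sum_i(H_{ii}-\alpha)^2\to0$,*
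$$\hat\sigma^2_{C^\circ}=\sigma^2_{\rm hd}+S^2_{\tau_e}/(1-\alpha)+o_{\mathbb P}(1).\tag{3}$$

Under this leverage condition, the inflation in (2) is asymptotically a convex combination of those in (1) and (3). Hence $\min\{\hat\sigma^2_{C^\circ},\hat\sigma'^2_{\rm hd}\}$ is asymptotically no larger than either estimator of LYW.

## 3. The least inflation with arbitrary covariates

To compare estimators, we draw the effects in a uniformly random direction of the covariate span:
$$Y(z)=\sigma\xi+(z-\tfrac12)u,\qquad \xi\sim\mathcal N(0,I),\quad u\sim\mathcal N(0,nH/p),\tag{4}$$
with $\xi$ and $u$ independent. The effects are exactly linear and $S_\tau^2\to1$ in probability. Whatever the covariates are, the outcomes are Gaussian with bounded variances and the populations are regular in probability. Estimators must remain conservative outside this model.

The *least inflation* $\iota$ is the infimum of all $c$ for which some conservative estimator has inflation at most $c+o_{\mathbb P}(1)$ under (4), for every $\sigma>0$. For $L\ge1$, let
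$$\Phi_n(L):=\min\{\langle C,H\rangle/p:\ C\in\mathcal E_n,\ \|C\|_2\le L\}.\tag{5}$$

**Theorem 1.** *Suppose that Assumption 1 and model (4) hold, with any sequence of covariates.*

*(i) If $L_n=o(n)$ and $C$ attains $\Phi_n(L_n)$, then $\hat\sigma^2_C$ has inflation $\Phi_n(L_n)+o_{\mathbb P}(1)$ for every $\sigma>0$.*

*(ii) For every $\eta>0$ there is $\sigma_0=\sigma_0(\eta,\alpha)$ such that, for each $\sigma\ge\sigma_0$, every conservative estimator satisfies*
$$\mathbb P\{\hat\sigma^2-\sigma^2_{\rm hd}\ge\Phi_n(\eta n)-\eta\}\to1 .$$

*Consequently, $\iota=\lim_{\eta\downarrow0}\limsup_n\Phi_n(\eta n)$.*

Thus no nonlinear or adaptive use of the outcomes improves on (5). The proof of (ii) moves variance from the effects into the noise, unit by unit, in a way that the data cannot reliably detect.

## 4. The least inflation with light- and heavy-tailed covariates

We now take the covariates to be a linear transformation of independent entries, as LYW do, but without their moment condition.

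**Assumption 4.** $X_i=\mathbf OV_i$ with $\mathbf O$ nonsingular. The entries $V_{ij}$ are i.i.d. from a fixed nondegenerate law of one of two types:

- It lies in the domain of attraction of the normal law. We then set $\nu=2$.
- It is symmetric, and $\mathbb P(|V_{11}|>x)$ is regularly varying with index $-\nu$, where $0<\nu<2$.

Every law with finite variance has $\nu=2$, and the $t_k$ law has $\nu=\min\{k,2\}$. From here on, probabilities include the draw of the covariates, also in the definition of $\iota$.

Let $\Lambda$ be the positive variable with $\mathbb Ee^{-t\Lambda}=\exp(-t^{\nu/2})$, so that $\Lambda=1$ when $\nu=2$. Put
$$h:=\gamma\Lambda/(1+\gamma\Lambda),\qquad\text{where $\gamma>0$ is determined by }\mathbb Eh=\alpha .$$

**Theorem 2.** *Under Assumptions 1 and 4, the empirical distribution of $H_{11},\dots,H_{nn}$ converges weakly in probability to the law of $h$. Under (4), the inflation of $\hat\sigma^2_{\rm hd}$ converges in probability to $\mathbb Eh^2/\alpha$, which exceeds $1-\nu/2$.*

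For Cauchy entries, $h$ is distributed as $\gamma/(\gamma+2g^2)$ with $g$ standard normal. For $\nu=2$, the theorem verifies the averaged leverage condition in Assumption 7 of LYW.

Anatolyev and Yaskov (2017) studied when leverage scores concentrate. Stable laws for resolvent entries are familiar from heavy-tailed random matrix theory (Belinschi, Dembo and Guionnet, 2009; Bordenave and Guionnet, 2013), and our proof borrows that approach. Here the identity $\operatorname{tr}H=p$ fixes the scale.

The next result answers our question.

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold.*

*(i) If $\nu=2$, then (3) holds for all potential outcomes, even ones depending on the covariates, for which the populations are regular in probability. So $\hat\sigma^2_{C^\circ}$ is consistent whenever the effects are linear, and $\iota=0$.*

*(ii) If $\nu<2$, there are $c,\sigma>0$ such that under (4) every conservative estimator satisfies $\mathbb P(\hat\sigma^2\ge\sigma^2_{\rm hd}+c)\to1$.*

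Both statements hold for every $\alpha\in(0,1)$.

### 4.1. Size of the unavoidable inflation

Let $\hat\sigma^2_{\rm sdp}$ be $\hat\sigma^2_C$ with $C$ attaining $\Phi_n(n^{1/3})$. Computing it requires no knowledge of $\nu$.

**Theorem 4.** *Suppose that Assumptions 1 and 4 hold. Below, $c_\nu>0$ depends only on $\nu$, and $o(1)$ refers to $\alpha\to0$.*

*(i) If $\nu<1$, then $c_\nu\le\iota\le1$ for all $\alpha$.*

*(ii) If $\nu=1$, then $\iota=(1+o(1))/\{3\log(1/\alpha)\}$.*

*(iii) If $1<\nu<2$, then $c_\nu\,\alpha^{(\nu-1)/(2-\nu)}\le\iota\le\alpha^{(\nu-1)/(2-\nu)-o(1)}$.*

*The upper bounds are attained by $\hat\sigma^2_{\rm sdp}$.*

Informally, write $C_{ik}=u_i^\top u_k$ with unit vectors $u_i$. Zero inflation requires $\sum_iV_{ij}u_i=0$ for each $j$, so the entries of every column must form the sides of a closed polygon. One very large entry prevents this.

For Cauchy entries, scale a column so that its largest entry $t$ is typically of order one. The column can draw on about $1/\alpha$ rows, whose entries add up to about $\ell=\log(1/\alpha)$. It leaves the error $(1-\ell/t)_+^2$, and $\int_\ell^\infty(1-\ell/t)^2t^{-2}\,dt=1/(3\ell)$.

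## 5. Conclusion

Within Assumption 4, the tails of the covariates decide whether conservative inference can be asymptotically exact under linear effects. We recommend $\min\{\hat\sigma'^2_{\rm hd},\hat\sigma^2_{\rm hd},\hat\sigma^2_{C^\circ},\hat\sigma^2_{\rm sdp}\}$. It is conservative for all covariates and attains every upper bound above.

For $\nu<2$, we have not found a closed form for $\iota$ at fixed $\alpha$, removed the $o(1)$ in Theorem 4(iii), or treated skewed entries. Our lower bounds take the noise level $\sigma$ to be a sufficiently large constant. Finite-sample performance remains to be studied.

---

# Supplement

Appendix A collects auxiliary results. Appendix B proves Proposition 1, Corollary 1 and Theorem 1. Appendix C proves Theorems 2 and 3(i). Appendix D proves Theorem 3(ii) and the lower bounds in Theorem 4. Appendix E proves the upper bounds.

We write $\|\cdot\|_{(r)}$ for the Schatten $r$-norm.

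## A. Auxiliary lemmas

We use four published inequalities.

- **Efron–Stein** (Boucheron et al., 2013). If $f$ is a function of independent variables and $f_j$ does not depend on the $j$th one, then $\operatorname{var}f\le\sum_j\mathbb E(f-f_j)^2$.
- **Poincaré** (Diaconis and Shahshahani, 1987). If $Z^{ij}$ is $Z$ with coordinates $i$ and $j$ exchanged, then $\operatorname{var}f(Z)\le(2n)^{-1}\sum_{i<j}\mathbb E\{f(Z^{ij})-f(Z)\}^2$.
- **Rosenthal** (Pinelis, 1994). For independent centered vectors $\xi_i$ in a Hilbert space and $r\ge2$, $\mathbb E\|\sum\xi_i\|^r\le c_r\{(\sum\mathbb E\|\xi_i\|^2)^{r/2}+\sum\mathbb E\|\xi_i\|^r\}$.
- **The $\pi/2$ theorem** (Nesterov, 1998). If the $d$ rows of $W$ have length at most one, then $\|NW\|_F^2\le\frac\pi2\max_{w\in\{\pm1\}^d}\|Nw\|^2$ for every $N$.

A convergence in probability that holds along every regular sequence also holds for populations that are regular in probability. To see this, choose in each $\mathcal P_n$ a population that nearly maximizes the probability of failure. The same argument extends Theorem 1(i)–(ii) to random covariates.

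**Lemma A.1.** *Let $Y(z)=\xi+(z-\frac12)u$, where $\xi$ and $u$ are independent centered Gaussian vectors. Suppose their covariances have bounded operator norm and $\operatorname{cov}\xi\succeq cI$ with $c>0$. Under Assumption 1, the populations are regular in probability and $S_\tau^2=n^{-1}\operatorname{tr}\operatorname{cov}u+o_{\mathbb P}(1)$.*

*Proof.* The entries of $\tilde Y(z)$ and $e(z)$ are Gaussian with bounded variances. Hence $\sum_i\tilde Y_i(z)^4=O_{\mathbb P}(n)$ and $\max_i|e_i(z)|=O_{\mathbb P}(\sqrt{\log n})$.

We have $\|B\|_2\le4$ and
$$B_{ii}=1+H_{ii}-H_{ii}^2-(1+H_{ii})^2/n\ge1-4/n.$$
Therefore $\mathbb E\sigma^2_{{\rm hd},l}\ge cr_1r_0(n-8)/(n-1)$. Both $\sigma^2_{{\rm hd},l}$ and $S^2_\tau$ are Gaussian quadratic forms with variance $O(1/n)$. ∎

**Lemma A.2.** *Let $N$ be $n\times d$ with $d\le n$. Suppose its entries are independent and symmetric, with $|N_{ij}|\le T$ and $\mathbb EN_{ij}^2\le v/n$ for fixed $T,v$.*

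*(i) For even $r$, $\mathbb E\|N\|_{(r)}^r\le c_rn(T^2+v)^{r/2}$.*

*(ii) Uniformly over $W$ with rows of length at most one, $\|NW\|_F\le4\sqrt{vd}+o_{\mathbb P}(\sqrt n)$.*

*Proof.* (i) Expand the trace over closed walks of length $r$. Only walks that repeat every edge contribute. Those with $k$ distinct edges have at most $k+1$ vertices, and contribute at most $c_rn^{k+1}(v/n)^kT^{r-2k}$.

(ii) Let $N_j$ be the columns of $N$, and put
$$f:=\max_{w\in\{\pm1\}^d}\|Nw\|=\sup_{\|x\|=1}\sum_j|N_j^\top x|.$$
Symmetrization and contraction, with random signs $\varepsilon_j$, give
$$\mathbb Ef\le d\sqrt{v/n}+2\,\mathbb E\Big\|\sum_j\varepsilon_jN_j\Big\|\le3\sqrt{vd}.$$
Deleting column $j$ lowers $f$ by at most $|N_j^\top x^*|$, where $x^*$ is the maximizer. By Efron–Stein and (i) with $r=4$, $\operatorname{var}f\le\mathbb E\|N\|_2^2=O(\sqrt n)$. Now apply the $\pi/2$ theorem. ∎

## B. Arbitrary covariates

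Assumption 2 implies that, for any $L=o(n)$,
$$\sup\Big\{\sum_ia_i\tilde Y_i(z)^2:\ 0\le a_i\le1,\ \sum_ia_i\le L\Big\}=o(n).\tag{B.1}$$

*Proof of Proposition 1.* Put $L:=\|C\|_2$, $F:=C-I$ and $s:=\tilde\tau^\top C\tilde\tau$. Let $y:=\tilde Y(1)/r_1+\tilde Y(0)/r_0$ and $\zeta_i:=(Z_i-r_1)y_i$. Since $\bar Y_z-\bar Y(z)=O_{\mathbb P}(n^{-1/2})$,
$$\hat\delta=\tilde\tau+\zeta+w,\qquad\|w\|=O_{\mathbb P}(1).$$
We repeatedly use $\mathbb E\{\sum_ia_i(Z_i-r_1)\}^2\le\|a\|^2$.

First, $(C\tilde\tau)_i^2\le s$ and $\|C\tilde\tau\|^2\le Ls$. By (B.1), $\sum_iy_i^2(C\tilde\tau)_i^2=o(ns)$ and $\sum_iy_i^2\tilde\tau_i^2=o(n^2)$. Hence $\zeta^\top F\tilde\tau=o_{\mathbb P}(n+s)$.

Second, $F_{ij}^2\le1$ and $\sum_jF_{ij}^2\le L$, so $\max_i\sum_jF_{ij}^2y_j^2=o(n)$. The matrix $G_{ij}:=F_{ij}y_iy_j$ therefore has $\|G\|_F=o(n)$.

The form $\zeta^\top F\zeta=\tilde Z^\top G\tilde Z$ has mean $-r_1r_0\mathbf 1^\top G\mathbf 1/(n-1)=O(\|G\|_F)$. Exchanging coordinates $i$ and $j$ changes it by at most $2|(G\tilde Z)_i|+2|(G\tilde Z)_j|+2|G_{ij}|$. The Poincaré inequality bounds its variance by $O(\|G\|_F^2)$. Thus $\zeta^\top F\zeta=o_{\mathbb P}(n)$.

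Third, $\|F\tilde\tau\|^2\le2Ls+O(n)$, $\mathbb E\|F\zeta\|^2=o(n^2)$ and $\|F\|_2\le L$. All terms involving $w$ are therefore $o_{\mathbb P}(n+s)$.

Altogether, $\hat\delta^\top F\hat\delta=s-\|\tilde\tau\|^2+o_{\mathbb P}(n+s)$. Combine this with (1). ∎

*Proof of Corollary 1.* Let $\rho$ be the diagonal matrix of the $\rho_i$. For every vector $x$,
$$x^\top C^\circ x=\|(I-H)\rho^{-1}x\|^2+\sum_i\{1-(1-H_{ii})/\rho_i^2\}x_i^2 .$$
So $C^\circ\in\mathcal E_n$ and $\|C^\circ\|_2=O(1)$.

Under the leverage condition, the coefficients in the last sum and the numbers $\{\rho_i^{-1}-(1-\alpha)^{-1/2}\}^2$ are bounded and have average $o(1)$. Taking $x=\tilde\tau$ and using (B.1) gives $S^2_{C^\circ,\tau}=S^2_{\tau_e}/(1-\alpha)+o(1)$. ∎

*Proof of Theorem 1.* Let $K:=nH/p$. Then $\operatorname{tr}K=n$, and $\|K\|_2\le k:=2/\alpha$ for large $n$.

(i) The form $u^\top Cu/n$ has mean $\Phi_n(L_n)\le1$. Its variance is at most $2k^2\|C\|_F^2/n^2\le2k^2L_n/n$. Apply Proposition 1 and Lemma A.1.

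(ii) *Step 1: duality.* Fix $t\ge1$. Let $v$ be the maximum of $\operatorname{tr}D$ over diagonal $D$ and symmetric $E$ with
$$-tI\preceq D\preceq K+E,\qquad\|E\|_F\le t .$$
The point $D=-tI/2$, $E=0$ is strictly feasible. Lagrange duality for the constraint $D\preceq K+E$ gives
$$v=\min\{\langle C,K\rangle+t\|C\|_F+t(\operatorname{tr}C-n):\ C\succeq0,\ C_{ii}\ge1\text{ for all }i\}.$$
Taking $C=I$ shows that $v\le2n$ for large $n$. A minimizer $C=UU^\top$ thus has $\|C\|_F\le2n/t$ and $\operatorname{tr}C-n\le2n/t$.

Normalize the rows of $U$ to obtain $\bar U$, and put $\bar C:=\bar U\bar U^\top\in\mathcal E_n$. Then $\|\bar C\|_2\le2n/t$ and $\|U-\bar U\|_F^2\le2n/t$. Consequently,
$$\Phi_n(2n/t)^{1/2}\le n^{-1/2}\|K^{1/2}\bar U\|_F\le(v/n)^{1/2}+(2k/t)^{1/2}.$$
Choose $t=t(\eta,\alpha)$ so large that this yields $v/n\ge\Phi_n(\eta n)-\eta/2$. Set $\sigma_0^2:=t/2$.

*Step 2: a second law for the population.* Let $(D,E)$ attain $v$. Under $\mathbb P'$, let $Y(z)=\xi'+(z-\frac12)u'$ with independent
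$$\xi'\sim\mathcal N(0,\sigma^2I+D/4),\qquad u'\sim\mathcal N(0,K+E-D).$$
Since $-t\le D_{ii}\le k+t$, Lemma A.1 applies. Since $|\operatorname{tr}E|\le t\sqrt n$, it gives $S_\tau^2=1-v/n+o_{\mathbb P'}(1)$. Conservativeness and (1) now imply
$$\hat\sigma^2-\hat\sigma'^2_{\rm hd}\ge v/n-1-o_{\mathbb P'}(1).\tag{B.2}$$

*Step 3: transfer to (4).* Let $J$ be diagonal with entries $2Z_i-1$. Given $Z$, the observed outcomes are centered Gaussian under both laws. Their covariances are
$$\Sigma=\sigma^2I+JKJ/4\ \text{ under }\mathbb P,\qquad\Sigma'=\Sigma+JEJ/4\ \text{ under }\mathbb P',$$
because $JDJ=D$. Both matrices dominate $\sigma^2I/2$. The Kullback–Leibler divergence between the laws of the data is therefore at most
$$\tfrac12\|\Sigma^{-1}\|_2\|\Sigma'^{-1}\|_2\|\Sigma-\Sigma'\|_F^2=O(1).$$
Hence observable events whose $\mathbb P'$-probability vanishes also have vanishing $\mathbb P$-probability. The left side of (B.2) is a statistic, so (B.2) holds under $\mathbb P$ too. Under $\mathbb P$, (1) reads $\hat\sigma'^2_{\rm hd}=\sigma^2_{\rm hd}+1+o_{\mathbb P}(1)$. This proves (ii).

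The formula for $\iota$ follows from (ii), and from (i) with $L_n/n\to0$ sufficiently slowly. ∎

## C. The limiting law of the leverage scores

The matrix $H$ is unchanged by $\mathbf O$ and by shifts. We thus take $\mathbf O=I$, and $\mathbb EV_{11}=0$ if $\nu=2$.

Let $\rho<1$ be the largest atom of $V_{11}$. A column lies in the span of $\mathbf 1$ and the earlier columns with probability at most $\rho^{n-p}$. So $H$ has rank $p$ with probability tending to one.

Put $A:=(V_{ij}/a_n)$, and let $\phi_n$ be the characteristic function of $A_{11}$. By the theory of domains of attraction (Feller, 1971, Chapters VIII and XVII), $a_n$ can be chosen so that
$$\psi_n(s):=n\{1-\phi_n(s)\}\to c|s|^\nu\quad\text{locally uniformly, with }c>0.$$
For $\nu<2$, it can be chosen so that also, for all $x>0$ and $r>\nu$,
$$n\mathbb P(|A_{11}|>x)\to x^{-\nu},\qquad n\mathbb E[|A_{11}|^r;|A_{11}|\le x]\to\frac{\nu}{r-\nu}x^{r-\nu}.\tag{C.1}$$

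Let $P$ be the projection onto the columns of $A$. Both $P$ and $H$ arise from the projection onto $[\mathbf 1,A]$ by subtracting a projection of rank at most one. Hence, for $C\succeq0$,
$$\sum_i|H_{ii}-P_{ii}|\le2,\qquad|\langle C,H-P\rangle|\le\|C\|_2 .\tag{C.2}$$

**Lemma C.1.** *Let $x$ have $d\le n$ independent entries distributed as $A_{11}$. There is $c'>0$ such that for each $t>0$, uniformly over $G\succeq0$ of bounded norm,*
$$\mathbb Ee^{-tx^\top Gx}=\exp\Big(-c't^{\nu/2}\,n^{-1}\sum_jG_{jj}^{\nu/2}\Big)+o(1).$$

*Proof.* With $g\sim\mathcal N(0,2tG)$, the left side equals $\mathbb E\prod_j\{1-\psi_n(g_j)/n\}$. The identity $1-w^2=2(1-w)-(1-w)^2$, applied with $w=e^{isA_{11}}$, gives $|\psi_n(2s)|\le4|\psi_n(s)|$. So $|\psi_n(s)|=O(1+s^2)$.

We may therefore replace the product by $\exp\{-n^{-1}\sum_j\psi_n(g_j)\}$, with expected error $O(1/n)$. By dominated convergence, we may then replace $\psi_n(g_j)$ by $c|g_j|^\nu$.

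The Hermite expansion of an even function gives $|\operatorname{cov}(|g_j|^\nu,|g_k|^\nu)|=O(|G_{jk}|^\nu)$. Moreover,
$$n^{-2}\sum_{j,k}|G_{jk}|^\nu\le(\|G\|_F/n)^\nu\to0 .$$
So $n^{-1}\sum_j|g_j|^\nu$ concentrates at its mean. ∎

*Proof of Theorem 2.* Let $x_i$ be the rows of $A$. For $\lambda>0$, put $G:=(A^\top A+\lambda I)^{-1}$, and let $G'$ be the same matrix with row 1 omitted. Then
$$h^\lambda:=x_1^\top Gx_1=\frac{x_1^\top G'x_1}{1+x_1^\top G'x_1}\le P_{11}.$$
Omitting a further row increases $G'$ by a positive semidefinite matrix of trace at most $1/\lambda$. By Efron–Stein, $n^{-1}\sum_jf(G'_{jj})$ concentrates for Lipschitz $f$. By uniform approximation, it also concentrates for $f(x)=x^{\nu/2}$.

By Lemma C.1, every subsequence has a further subsequence along which $x_1^\top G'x_1$ converges in law to $\gamma_\lambda\Lambda$ for all $\lambda\in\{1,\frac12,\frac13,\dots\}$. Here the $\gamma_\lambda\ge0$ are constants.

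By exchangeability, $\mathbb Eh^\lambda=(p/n)(1-\lambda\mathbb EG_{11})$ and $\mathbb EP_{11}\le p/n$. Let $a$ be the first column of $A$, and let $\Pi$ project onto the orthogonal complement of the other columns. The Schur complement formula gives
$$\lambda G_{11}\le\frac\lambda{\lambda+a^\top\Pi a}=\int_0^\infty e^{-t}e^{-ta^\top\Pi a/\lambda}\,dt .$$
Since $\sum_i\Pi_{ii}^{\nu/2}\ge n-p$, Lemma C.1 yields
$$\limsup_n\lambda\mathbb EG_{11}\le\int_0^\infty\exp\{-t-c'(1-\alpha)(t/\lambda)^{\nu/2}\}\,dt,$$
which vanishes as $\lambda\to0$.

It follows that $\limsup_n\mathbb E|P_{11}-h^\lambda|\to0$ and $\mathbb E\{\gamma_\lambda\Lambda/(1+\gamma_\lambda\Lambda)\}\to\alpha$ as $\lambda\to0$. Hence $\gamma_\lambda\to\gamma$, and $P_{11}$ converges in law to $h$.

Deleting a column changes $\sum_if(P_{ii})$ by at most one for 1-Lipschitz $f$. Efron–Stein and (C.2) now give the first claim.

Under (4), equation (2) shows that the inflation of $\hat\sigma^2_{\rm hd}$ is $p^{-1}\sum_iH_{ii}^2+o_{\mathbb P}(1)$. This tends to $\mathbb Eh^2/\alpha$. With $y:=(\gamma t)^{\nu/2}$, we have $\mathbb Eh=\int_0^\infty e^{-t}(1-e^{-y})\,dt$. Applying $\gamma\,\partial/\partial\gamma$ gives
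$$\mathbb Eh(1-h)=\frac\nu2\int_0^\infty e^{-t}ye^{-y}\,dt<\frac\nu2\,\alpha .$$
Thus $\mathbb Eh^2/\alpha>1-\nu/2$. ∎

*Proof of Theorem 3(i).* For $\nu=2$, Theorem 2 gives $n^{-1}\sum_i(H_{ii}-\alpha)^2\to0$ in probability. Apply Corollary 1. ∎

## D. Lower bounds for heavy-tailed covariates

Let $\nu<2$. Every $C\in\mathcal E_n$ equals $UU^\top$ for some $U$ with unit rows $u_i$, and then $\langle C,P\rangle=\|PU\|_F^2$.

**Proposition D.1.** *Let $T\ge1$ and $\epsilon:=\alpha^{1/\nu}/T$, and suppose that $\mu:=\int_\epsilon^T\nu x^{-\nu}dx\le T$. Put*
$$\beta:=T^{-\nu}e^{-(1+\alpha)T^{-\nu}},\qquad k_\nu:=\frac2{(\nu+1)(\nu+2)}.$$
*Then, with $c$ depending only on $\nu$,*
$$\min_{C\in\mathcal E_n}\frac{\langle C,P\rangle}p\ge\beta\left\{\frac{(k_\nu-c\,\epsilon^{1-\nu}/T)_+}{\sqrt{k_\nu}+c\,T^{-\nu/2}}\right\}^2-o_{\mathbb P}(1).$$

*Proof.* Call an entry of $A$ *large* if its modulus exceeds $T$. Let $\mathcal J$ be the set of columns containing a large entry that is the only large entry in its row and in its column. For $j\in\mathcal J$, let $i(j)$ be the row of this entry and $t_j$ its modulus. Put $f_j:=1-T/t_j$. Then
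$$|\mathcal J|/p\to\beta,\qquad\sum_{j\in\mathcal J}f_j^2/p\to k_\nu\beta\quad\text{in probability.}\tag{D.1}$$
Indeed, the means converge by (C.1). Setting one entry to zero changes either sum by at most two, and only if that entry is large. By Efron–Stein, both sums have variance $O(n)$.

Condition on the positions and values of the large entries. Let $N$ be the submatrix $A_{\mathcal J}$ with its large entries set to zero. Its entries are independent and symmetric. Split $N=N'+N''$, where $N'$ keeps the entries of modulus at most $\epsilon$. The $\ell_1$ norms $m_j$ of the columns of $N''$ are independent, with mean $\mu+o(1)$ and bounded variance.

Given $U$, let $W$ have rows $f_ju_{i(j)}/A_{i(j)j}$, which have length at most $1/T$. Since the rows $i(j)$ are distinct,
$$\langle A_{\mathcal J}W,U\rangle\ge\sum_jf_j(1-m_j/t_j)-\sqrt n\,\|N'W\|_F,$$
$$\|A_{\mathcal J}W\|_F\le\Big(\sum_jf_j^2\Big)^{1/2}+\|NW\|_F .$$
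Because $\mu\le T$, the first sum is at least $\sum_jf_j^2-o_{\mathbb P}(n)$.

Note that $\alpha\beta\ge e^{-2}\epsilon^\nu$. Lemma A.2(ii) and (C.1) give, uniformly in $U$,
$$\|NW\|_F\le cT^{-\nu/2}\sqrt{\beta p}+o_{\mathbb P}(\sqrt n),\qquad\sqrt n\,\|N'W\|_F\le c\,\beta p\,\epsilon^{1-\nu}/T+o_{\mathbb P}(n).$$
Finally, $\langle A_{\mathcal J}W,U\rangle\le\|A_{\mathcal J}W\|_F\|PU\|_F$. Inserting these bounds and (D.1) proves the claim. ∎

*Proof of Theorem 3(ii) and the lower bounds in Theorem 4.* Let $c_0$ be the constant on the right side of Proposition D.1. By (C.2) and Theorem 1(ii), for $\sigma\ge\sigma_0(\eta,\alpha)$ every conservative estimator has inflation at least $c_0-\eta/\alpha-\eta-o_{\mathbb P}(1)$. In particular, $\iota\ge c_0$.

For fixed $\alpha$, both $\mu/T$ and $\epsilon^{1-\nu}/T=\alpha^{(1-\nu)/\nu}T^{\nu-2}$ vanish as $T\to\infty$. So $c_0>0$ for large $T$, which proves Theorem 3(ii). For Theorem 4, choose $T$ as follows.

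- If $\nu<1$, then $\mu\le\nu T^{1-\nu}/(1-\nu)$ and $\epsilon^{1-\nu}\le1$. Take $T$ to be a large constant.
- If $\nu=1$, then $\mu=\log(T^2/\alpha)$. With $\ell:=\log(1/\alpha)$, take $T=\ell+3\log\ell$. Since $k_1=1/3$, this gives $c_0=(1-o(1))/(3\ell)$.
- If $\nu>1$, then $\mu\le\nu\epsilon^{1-\nu}/(\nu-1)$. Take $T=T_0\,\alpha^{-(\nu-1)/\{\nu(2-\nu)\}}$ with a large constant $T_0$. Then $\epsilon^{1-\nu}/T=T_0^{\nu-2}$, so $c_0$ is at least a constant times $T^{-\nu}$. ∎

## E. Upper bounds for heavy-tailed covariates

In this appendix, $\alpha$ is small and $n$ is large given $\alpha$. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $\alpha$ or $n$. Define
$$\Gamma_n:=\min\{\langle C,P\rangle:\ C\in\mathcal E_n,\ \|C\|_2\le n^{1/3}\}\le p .$$
By Theorem 1(i) and (C.2), the inflation of $\hat\sigma^2_{\rm sdp}$ is $\Gamma_n/p+o_{\mathbb P}(1)$. This proves the upper bound in Theorem 4(i).

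Deleting a column of $A$ changes $\Gamma_n$ by at most $n^{1/3}$, so $\operatorname{var}(\Gamma_n/p)\to0$. It is therefore enough to bound $\mathbb E\sqrt{\Gamma_n}$, or to bound $\Gamma_n$ with probability at least $1/2$.

Put $b:=\alpha^{1/\nu}$. Call a row *$\theta$-light* if all its entries have modulus at most $\theta$. For $\theta\ge b$, the limiting probability of this is $\exp(-\alpha\theta^{-\nu})\ge1/e$. So at least $n/3$ rows are light with probability tending to one. Given which rows are light, their entries are i.i.d., symmetric and independent of the other rows.

**Lemma E.1.** *Let $\theta\ge b$, and let $x_1,\dots,x_d$ be independent $\theta$-light rows with $d\asymp n$. For a constant $c>0$, the expected number of eigenvalues of $\sum_kx_kx_k^\top$ below $c\theta^{2-\nu}$ is at most $p\exp(-c\theta^{-\nu})$.*

*Proof.* We have $\mathbb Exx^\top=vI$ with $v\asymp\theta^{2-\nu}/n$, and
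$$\mathbb E\|x\|^2xx^\top\preceq(pv+\theta^2)vI\preceq c_1\theta^2vI .$$
For $t:=1/(c_1\theta^2)$, it follows that $\mathbb Ee^{-txx^\top}\preceq e^{-tv/2}I$. Repeated use of the Golden–Thompson inequality gives
$$\mathbb E\operatorname{tr}\exp\Big(-t\sum_kx_kx_k^\top\Big)\le pe^{-dtv/2}.$$
Each eigenvalue below $dv/4$ contributes at least $e^{-dtv/4}$ to this trace. ∎

Let $N_\theta$ count the eigenvalues of $A^\top A$ below $c\theta^{2-\nu}$. By the lemma, $\mathbb EN_\theta\le pe^{-c\theta^{-\nu}}+o(n)$.

Write $P=P_1+P_2$, where $P_2$ projects onto the left singular vectors belonging to these eigenvalues. Then $P_1\preceq AA^\top/(c\theta^{2-\nu})$ and $\|P_2\|_F^2\le N_\theta$. For any $U$ with unit rows and any $U_0$ of the same size,
$$\|PU\|_F\le\|U-U_0\|_F+(c\theta^{2-\nu})^{-1/2}\|A^\top U_0\|_F+N_\theta^{1/4}\|UU^\top\|_F^{1/2}.\tag{E.1}$$
We now construct $U$ and $U_0$. A *fresh* unit vector is one orthogonal to all other vectors used.

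### E.1. The case $\nu=1$

Let $\ell:=\log(1/\alpha)$ and $z_i:=\max_j|A_{ij}|$. Let $j(i)$ be the maximizing column, with ties broken at random. If $z_i>\ell^2$, let $u_i$ be fresh and let row $i$ of $U_0$ vanish. The expected number of such rows is $O(p/\ell^2)$.

Divide the other rows into blocks $I_j$ according to $j(i)=j$. In a nonempty block, let $t_j$ be the largest $z_i$ and $m_j$ the sum of the others. After $t_j$ is shortened to $\min\{t_j,m_j\}$, these lengths are the sides of a closed planar polygon.

Place the polygons in mutually orthogonal planes. Let $u_i$ be the direction of side $i$, multiplied by the sign of $A_{ij}$. Obtain $U_0$ by multiplying the row of the longest side by $\min\{1,m_j/t_j\}$. Then $\sum_{i\in I_j}A_{ij}U_{0,i}=0$, and block $j$ contributes $(1-m_j/t_j)_+^2$ to $\|U-U_0\|_F^2$.

The limiting distribution function of $z_i$ is $e^{-\alpha/x}$, and $j(i)$ is uniform and independent of $z_i$. Thus $\sum_{i\in I_j}z_i1\{z_i\le1\}$ has variance $O(1)$ and limiting mean
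$$\int_0^1x^{-1}e^{-\alpha/x}dx=\ell+O(1).$$
This sum is at most $m_j+1$. With $\ell':=\ell-\ell^{3/4}$, Chebyshev's inequality gives $\mathbb P(m_j<\ell')\lesssim\ell^{-3/2}$. Also $n\mathbb E(1-\ell'/|A_{11}|)_+^2\to1/(3\ell')$. Hence, as $\alpha\to0$,
$$\limsup_n\mathbb E\|U-U_0\|_F^2/p\le(1+o(1))/(3\ell).$$

Only entries with $j\ne j(i)$ and $z_i\le\ell^2$ contribute to $A^\top U_0$. Their signs are independent of each other, of all moduli and of $U_0$. Separating entries below and above $\sqrt\alpha$ gives
$$\mathbb E\|A^\top U_0\|_F^2\le np\Big\{\mathbb E[A_{11}^2;|A_{11}|\le\sqrt\alpha]+\mathbb E[A_{11}^2;|A_{11}|\le\ell^2]\;p\,\mathbb P(|A_{11}|>\sqrt\alpha)\Big\}\lesssim p\ell^2\sqrt\alpha .$$

Each $|I_j|$ is dominated by a binomial $(n,1/p)$ variable. So $\mathbb E\|UU^\top\|_F^2\lesssim n/\alpha$ and $\|UU^\top\|_2=O_{\mathbb P}(\log n)$.

Take expectations in (E.1) with $\theta=\alpha^{1/4}$. The last two terms are negligible compared with $\sqrt{p/\ell}$. This proves Theorem 4(ii). ∎

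### E.2. The case $1<\nu<2$

Fix $0<\kappa<(\nu-1)/\nu$. Define $T\ge1$ and $\epsilon:=b/T$ by
$$T\epsilon^{\nu-1}=T^{2-\nu}\alpha^{(\nu-1)/\nu}=\alpha^\kappa .$$
Choose an even $q\ge4$ and an integer $m$, depending only on $\nu$ and $\kappa$, such that
$$\alpha^{\kappa q}\le\alpha T^{-\nu},\qquad b^{\nu-2}T^2\alpha^{m/2}\le1 .$$
We will bound a fixed number of nonnegative variables in expectation or conditional expectation. By Markov's inequality, all these bounds hold together, up to constants, with probability at least $1/2$. We work on that event.

*Step 1: the initial error.* From the $b$-light rows, take $m$ disjoint groups of $d:=\lfloor n/(3m)\rfloor$ rows each, in order of their indices. Let $A_1,\dots,A_m$ be the corresponding submatrices.

Give every remaining row a fresh unit vector $u_i$. Set $U_{0,i}=0$ if that row has an entry of modulus above $T$, and $U_{0,i}=u_i$ otherwise. The number of rows set to zero is $O(pT^{-\nu})$.

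Let $R^{(0)}$ be the contribution of these remaining rows to $A^\top U_0$. For a matrix $R$ with rows $R_1,\dots,R_p$, define
$$\omega(R):=\sum_{r\in\{2,q\}}\Big(\frac{T^\nu}p\sum_j\|R_j\|^r\Big)^{1/r}.$$
Since $\|R^{(0)}_j\|^2\le\sum_iA_{ij}^21\{|A_{ij}|\le T\}$, Rosenthal's inequality gives $\mathbb E\|R_j^{(0)}\|^r\lesssim T^{r-\nu}$. So $\omega(R^{(0)})\lesssim T$.

*Step 2: cancelling the error.* Let $\Psi_g$ be $A_g$ with its entries of modulus above $\epsilon$ set to zero. Put $s:=d\,\mathbb E(\Psi_g)_{11}^2\asymp\epsilon^{2-\nu}$. Recursively define
$$\Delta_g:=-\Psi_gR^{(g-1)}/s,\qquad R^{(g)}:=R^{(g-1)}+A_g^\top\Delta_g .$$

Condition on $R:=R^{(g-1)}$, which is independent of $A_g$, and drop the index $g$ from entries. By (C.1), $p\,\mathbb E|\Psi_{11}|^r\asymp\epsilon^rT^\nu$. Rosenthal's inequality shows that each row $\Delta_k$ satisfies
$$(\mathbb E\|\Delta_k\|^q)^{1/q}\lesssim\epsilon^{\nu-1}\omega(R).\tag{E.2}$$
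The same bound holds for $\Delta_k^{(j)}:=-\sum_{l\ne j}\Psi_{kl}R_l/s$, which is independent of $A_{kj}$. Now
$$R_j^{(g)}=\Big(1-\sum_k\Psi_{kj}^2/s\Big)R_j+\sum_kA_{kj}\Delta_k^{(j)}.$$
By Rosenthal's inequality again, the scalar factor has $L^q$ norm $O(\epsilon^{\nu/2})$. The last sum has $L^q$ norm $O(b^{1-\nu/2}\epsilon^{\nu-1}\omega(R))$. Moreover,
$$T^{\nu/2}b^{1-\nu/2}\epsilon^{\nu-1}=(\alpha T^{2-\nu})^{1/2}\le\alpha^{1/4},\qquad\epsilon^{\nu/2}\le\alpha^{1/2}.$$
So the conditional mean of $\omega(R^{(g)})$ is $O(\alpha^{1/4}\omega(R))$. By induction, $\omega(R^{(g)})\lesssim\alpha^{g/4}T$. Together with (E.2), this gives, for every group,
$$\sum_k\|\Delta_k\|^q\lesssim n\alpha^{\kappa q},\qquad\|R^{(m)}\|_F^2\lesssim pT^{2-\nu}\alpha^{m/2}.\tag{E.3}$$

*Step 3: completing the rows to unit length.* This step adapts the construction of Saunderson et al. (2012) for small leverage scores. Fix a group, and let $\Pi$ be the $d\times d$ projection onto the columns of $A_g$. Call row $k$ *good* if $\|\Delta_k\|^2\le1/2$ and $\Pi_{kk}\le1/4$, and *bad* otherwise.

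For the rows $x_k$ of $A_g$, we have
$$\Pi_{kk}\le\|x_k\|^2/(cb^{2-\nu})+\Pi'_{kk},$$
where $\Pi'$ projects onto the singular vectors counted in Lemma E.1 with $\theta=b$. Here $\operatorname{tr}\Pi'\lesssim pe^{-c/\alpha}$ and $\mathbb E\|x_k\|^q\lesssim b^q$. So $O(n\alpha^{q/2})$ rows have $\Pi_{kk}>1/4$. By (E.3),
$$\sum_{k\text{ bad}}(\|\Delta_k\|^2+3)\lesssim n\alpha^{\kappa q}\lesssim pT^{-\nu}.\tag{E.4}$$

Consider the equations $w_k=0$ for bad $k$, and
$$w_k=\frac{1-\|\Delta_k\|^2-\sum_{i\ne k}\Pi_{ik}^2w_i}{(1-\Pi_{kk})^2}\quad\text{for good }k .$$
For $w\in[0,2]^d$, the numerator lies in $[0,1]$, because $\sum_i\Pi_{ik}^2=\Pi_{kk}\le1/4$. The denominator is at least $9/16$. Brouwer's theorem therefore provides a solution in $[0,2]^d$.

On this group, let $U_0$ consist of $\Delta_g$, followed by $(I-\Pi)\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_d})$ in new coordinates. The second part is annihilated by $A_g^\top$.

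Good rows now have length exactly one, and we use them as rows of $U$. Bad rows have squared length at most $\|\Delta_k\|^2+2$, and in $U$ we replace them by fresh unit vectors. By Step 1 and (E.4),
$$\|U-U_0\|_F^2\lesssim pT^{-\nu},\qquad\|A^\top U_0\|_F=\|R^{(m)}\|_F .$$

*Step 4: conclusion.* Each $\Delta_g$ is a sum of boundedly many products of at most $2m$ matrices, times powers of $1/s$. Up to transposition, each factor is a submatrix of $A$ truncated at $\epsilon$, $b$ or $T$. The other blocks of $U$ have bounded operator norm.

Lemma A.2(i) and Hölder's inequality for Schatten norms give $\|U\|_{(8)}^8\lesssim n\alpha^{-K}$ for a constant $K$. Hence $\|UU^\top\|_2\le n^{1/3}$ for large $n$, and $\|UU^\top\|_F^2\lesssim n\alpha^{-K/2}$.

Apply (E.1) with $\theta=b$. By (E.3) and the choice of $m$, the square of the second term is $O(pT^{-\nu})$. The square of the third term is $n$ times a quantity exponentially small in $1/\alpha$. Thus, with probability at least $1/2$,
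$$\Gamma_n/p\lesssim T^{-\nu}=\alpha^{(\nu-1-\kappa\nu)/(2-\nu)}.$$
Since $\kappa$ can be arbitrarily small, this proves Theorem 4(iii). ∎
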